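# A Non-asymptotic Exponential Bound for Cox Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a Dvoretzky–Kiefer–Wolfowitz type inequality for the survival function fitted by Cox regression. It holds for every sample size, uniformly over time and covariates, whether or not the hazards are proportional. This answers a question of Goldberg and Kosorok (2012). The exponent is explicit up to an absolute factor, and we give a matching minimax lower bound.

**Keywords:** Cox model; model misspecification; finite-sample bound; minimax lower bound

## 1. Introduction

Cox regression estimates the survival function of an individual with covariates $z\in\mathcal Z\subset\mathbb R^d$ in three steps. The regression vector is chosen by maximizing the partial likelihood, the baseline cumulative hazard is estimated by Breslow's formula, and the fitted hazard is converted into a survival function $\hat G(t|z)$.

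Under proportional hazards, $\hat G$ is root-$n$ consistent (Andersen and Gill, 1982). Without this assumption, the regression estimator still converges to a vector $\beta^*$ (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989). Goldberg and Kosorok (2012) identified the corresponding limit $G_P$ of $\hat G$. Their Theorem 3.2 is the bound

$$P\big(\sqrt n\,\|\hat G-G_P\|_\infty>\varepsilon\big)\le 2\exp\{-D_1\varepsilon^2+D_2\varepsilon\},\tag{1}$$

where the supremum is over $t\le\tau$ and $z\in\mathcal Z$. It applies once $n$ exceeds an unspecified threshold depending on $\varepsilon$ and $P$. They left a non-asymptotic version as an open problem.

We solve this problem. Suppose that the partial likelihood is maximized over a bounded closed convex set, for example the closure of the ball that Goldberg and Kosorok assume to contain $\beta^*$. Theorem 3.2 states that for **all** $n\ge1$ and $\varepsilon>0$,

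$$P\big(\sqrt n\,\|\hat G-G_P\|_\infty>\varepsilon\big)\le\exp\Big\{d-\frac{c\,\varepsilon^2}{\sigma^2}\Big\},\qquad \sigma^2=\kappa\,\frac\rho K\Big(1+\gamma\frac\rho K\Big).\tag{2}$$

Here $c$ is an absolute constant, $\kappa$ bounds the leverage of the covariates, $\rho$ bounds the hazard ratio, and $K$ measures the fraction still at risk at time $\tau$. The index $\gamma\in[0,1]$ vanishes under a correct model, and $\gamma=1$ is always allowed. Over a wide range of these parameters, no estimator achieves (2) with a smaller order of $\sigma$.

For the unrestricted maximizer, we prove (2) for $n\ge\varepsilon^2/p^2$, where $p$ is the probability of observing a failure. With $\sigma/p$ in place of $\sigma$ it holds for all $n$. We also show that, for this maximizer, some dependence on $p$ is unavoidable.

Without covariates, finite-sample bounds of this type are due to Dvoretzky et al. (1956) and Massart (1990), and under censoring to Bitouzé et al. (1999). For the Cox model, Huang et al. (2013) and Kong and Nan (2014) prove oracle inequalities for the lasso. Kuchibhotla (2018) gives deterministic inequalities for the regression estimator. Durot and Musta (2019) bound the moments of the Breslow estimator asymptotically, on events whose probability tends to one.

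The closest finite-sample result we know is that of Hung and Yu (2025). They obtain minimax rates for the conditional survival function under squared uniform loss, up to logarithmic factors. They assume a correct model and a lower bound on the information, and they treat the bounds on the hazard ratio and the at-risk probability as constants. They also allow privacy constraints and time-varying covariates, which we do not consider. The bound (2) has sub-Gaussian tails and no logarithmic factors, and it needs neither a correct model nor a lower bound on the information.

The main difficulty is that failures may be rare. The information matrix is then nearly zero, and the regression estimator need not be close to $\beta^*$. We use the fact that one quantity, the largest fitted cumulative hazard, bounds both the curvature of the partial likelihood from below and the sensitivity of the fitted curve to $\beta$ from above. The two effects cancel.

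Section 2 fixes the notation, Section 3 states the results, and Section 4 proves them.

## 2. Preliminaries

The data are $n$ independent copies of $(Z,U,\delta)\sim P$. Here $Z\in\mathcal Z$, the time $U\ge0$ is the minimum of a failure time and a censoring time, and $\delta$ indicates a failure. Ties are allowed. Fix $\tau>0$, and for $t\in[0,\tau]$ put $N(t)=\delta1_{\{U\le t\}}$ and $Y(t)=1_{\{U\ge t\}}$. With $\mathbb P_n$ the empirical measure, let $F=PN$, $F_n=\mathbb P_nN$ and $p=F(\tau)$. Time integrals include their endpoints, and are over $[0,\tau]$ when no limits are shown.

The log partial likelihood and the fitted cumulative hazard are

$$\ell_n(\beta)=\mathbb P_n\int\big\{\beta'Z-\log\mathbb P_nY(s)e^{\beta'Z}\big\}\,dN(s),\qquad \hat H_\beta(t|z)=\int_0^t\frac{e^{\beta'z}\,dF_n(s)}{\mathbb P_nY(s)e^{\beta'Z}}.$$

Replacing $\mathbb P_n$ by $P$ defines $\ell$ and $H_\beta$. Both $\ell_n$ and $\ell$ are concave. A cumulative hazard $H$, with continuous part $H^c$ and jumps $\Delta H$, has survival function

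$$\varphi(H)(t)=e^{-H^c(t)}\prod_{s\le t}\big(1-\Delta H(s)\big)_+ .$$

This is the product integral, with negative factors replaced by zero so that its values lie in $[0,1]$.

Given a compact convex set $\Theta\subset\mathbb R^d$, let $\hat\beta$ be a measurable maximizer of $\ell_n$ over $\Theta$, and let $\beta^*$ maximize $\ell$ over $\Theta$. Set

$$\hat H=\hat H_{\hat\beta},\qquad H_P=H_{\beta^*},\qquad \hat G=\varphi(\hat H),\qquad G_P=\varphi(H_P).$$

We compare cumulative hazards by

$$\operatorname{dist}(H_1,H_2)=\sup_{t\le\tau,\;z\in\mathcal Z}\frac{|H_1-H_2|}{1+\max(H_1,H_2)}=1-\exp\Big\{-\Big\|\log\frac{1+H_1}{1+H_2}\Big\|_\infty\Big\}.$$

The second expression shows that this is a metric bounded by one.

Let $w(z)=e^{\beta^{*\prime}z}/\max_{\tilde z\in\mathcal Z}e^{\beta^{*\prime}\tilde z}$ and $w=w(Z)$. Writing $a^{\otimes2}=aa'$, define

$$S(s)=PY(s)w,\qquad \bar z(s)=\frac{PY(s)wZ}{S(s)},\qquad v(s)=PY(s)w\,(Z-\bar z(s))^{\otimes2},$$

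$$\Lambda(t)=\int_0^t\frac{dF}{S},\qquad h=\Lambda(\tau),\qquad A=\int v\,d\Lambda,\qquad \Omega=P\int(Z-\bar z(s))^{\otimes2}\,dN(s).$$

Thus $H_P(t|z)=w(z)\Lambda(t)$ and $A=-\nabla^2\ell(\beta^*)$.

Finally, $X=(1,Z')'$, $\Sigma=\operatorname{Var}(Z)$, and $\operatorname{osc}(\beta)=\max_{z,\tilde z\in\mathcal Z}\beta'(z-\tilde z)$. The Euclidean norm is $|\cdot|$ and the positive semidefinite order is $\preceq$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

## 3. Main Results

We use three assumptions.

**(A1)** $\mathcal Z$ is compact, $\Sigma$ is nonsingular, and $1+(z-PZ)'\Sigma^{-1}(z-PZ)\le\kappa$ for all $z\in\mathcal Z$.

**(A2)** $P\,Y(\tau)XX'\succeq K\,PXX'$ for some $K\in(0,1]$.

**(A3)** $\Theta$ is nonempty, closed and convex, and $e^{\operatorname{osc}(\beta)}\le\rho$ for all $\beta\in\Theta$.

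Under (A1), $\operatorname{osc}$ is a norm, so $\Theta$ is compact. If $p>0$, then (A2) makes $\ell$ strictly concave, so $\beta^*$ is unique. If $p=0$, then $G_P\equiv1$.

Goldberg and Kosorok assume that $\mathcal Z$ is compact, that $\Sigma\succeq K_1I$, that $P(Y(\tau)=1|Z)\ge K_2$, and that $\nabla\ell$ has a zero in the open ball of radius $R$ about the origin. Taking $\Theta$ to be the closed ball, these conditions imply (A1)–(A3) with

$$\kappa=1+\operatorname{diam}(\mathcal Z)^2/K_1,\qquad K=K_2,\qquad \rho=e^{R\operatorname{diam}(\mathcal Z)},\tag{3}$$

and our $\beta^*$ equals theirs. Our assumptions also allow $\beta^*$ to lie on the boundary of $\Theta$.

As in information matrix tests (White, 1982), we measure misspecification by the failure of the identity $\Omega=A$. Let $\gamma(P)$ be the smallest $\gamma\ge0$ for which

$$\Omega\preceq A+2\gamma(1+h)\Sigma.\tag{4}$$

**Lemma 3.1.** *Under (A1)–(A3), $\gamma(P)\le1$. Suppose that the proportional hazards model holds with a continuous baseline cumulative hazard and a coefficient in $\Theta$, and that failure and censoring are independent given $Z$. Then $\gamma(P)=0$ and $G_P$ is the true conditional survival function.*

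Fix any $\gamma\in[\gamma(P),1]$, and put $\Gamma=\rho/K$ and $\sigma^2=\kappa\Gamma(1+\gamma\Gamma)$.

**Theorem 3.2.** *Assume (A1)–(A3). For every $n\ge1$ and $x\ge0$, with probability at least $1-e^{-x}$,*

$$\max\big\{\|\hat G-G_P\|_\infty,\ \operatorname{dist}(\hat H,H_P)\big\}\le C\sigma\sqrt{\frac{d+x}{n}}.$$

*In particular, (2) holds for every $n\ge1$ and $\varepsilon>0$.*

For $y\ge0$ we have $\min(1,e^{d-y^2})\le e^{-y^2+\sqrt d\,y}$. Hence (1) holds for every $n$, with $D_1=c/\sigma^2$ and $D_2=\sqrt{dD_1}$. By (3), under the conditions of Goldberg and Kosorok one may take

$$D_1=\frac{c\,K_1K_2^2\,e^{-2R\operatorname{diam}(\mathcal Z)}}{K_1+\operatorname{diam}(\mathcal Z)^2}.$$

We turn to the unrestricted estimator. Let $\hat G^\circ=\varphi(\hat H_{\hat\beta^\circ})$, where $\hat\beta^\circ$ maximizes $\ell_n$ over $\mathbb R^d$. Put $\hat G^\circ=1$ if there is no maximizer.

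**Theorem 3.3.** *Assume (A1), (A2) and $p>0$. Let $\beta^*$ be a zero of $\nabla\ell$ with $e^{\operatorname{osc}(\beta^*)}\le\rho$. For every $n\ge1$ and $\varepsilon>0$,*

$$P\big(\sqrt n\,\|\hat G^\circ-G_P\|_\infty>\varepsilon\big)\le\exp\Big\{d-\frac{c\min(\varepsilon^2,np^2)}{\sigma^2}\Big\}.\tag{5}$$

*The same probability is also at most $\exp\{d-cp^2\varepsilon^2/\sigma^2\}$.*

Thus the threshold in (1) can be taken to be $n\ge\varepsilon^2/p^2$. When $F$ is continuous, (5) also holds for the product integral without positive parts. Both theorems remain true with $e^{-H}$ in place of $\varphi(H)$.

The conditions of Goldberg and Kosorok do not bound $p$ from below. The next result shows that a uniform bound requires either a modification of the estimator, as in Theorem 3.2, or an additional quantity such as $p$, as in Theorem 3.3.

**Proposition 3.4.** *Let $\mathcal Z=[-1,1]$ and $\tau=1$. There are proportional hazards distributions $P^{(n)}$ with $\beta^*=0$, $\Sigma\ge2/9$ and $P^{(n)}(Y(\tau)=1|Z)\ge1/e$ such that, for samples of size $n$,*

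$$\liminf_{n\to\infty}P^{(n)}\big(\hat\beta^\circ\text{ exists and }\|\hat G^\circ-G_{P^{(n)}}\|_\infty\ge1/2\big)\ge\frac1{3e}.$$

Our last result shows that Theorem 3.2 is sharp up to the absolute constant.

**Theorem 3.5.** *Let $d\ge2$, $\rho\ge6$, $0<K\le1/3$, $0\le\gamma\le1$ and $\kappa\ge80d(1+\gamma/K+\gamma\log\rho)$. There are sets $\mathcal Z,\Theta$ and a class $\mathcal P$ of distributions satisfying (A1)–(A3) and $\gamma(P)\le\gamma$ such that, for every $x\ge2$, all sufficiently large $n$, and every estimator $\tilde G$,*

$$\sup_{P\in\mathcal P}P\Big(\|\tilde G-G_P\|_\infty\ge c\,\sigma\sqrt{\frac{d+x}n}\Big)\ge e^{-x}.$$

*Every $P\in\mathcal P$ has $P(Y(\tau)=1|Z)\ge K$ and has $\beta^*$ interior to $\Theta$. If $\gamma=0$, every $P\in\mathcal P$ follows the proportional hazards model.*

Assumption (A1) forces $\kappa\ge d+1$. For $\gamma=0$, the theorem therefore covers all possible values of $\kappa$ up to a constant factor. We do not claim sharpness outside the stated range.

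## 4. Proofs

An invertible affine change of covariates, with the corresponding change of $\Theta$, affects neither the fitted curves nor $\kappa,K,\rho,\gamma$. Until the end of the proof of Theorem 3.3 we therefore take $PZ=0$ and $\Sigma=I$. We also replace $(U,\delta)$ by $(\min(U,\tau),N(\tau))$, which leaves $N$ and $Y$ unchanged on $[0,\tau]$.

Now $|X|^2\le\kappa$ and $1/\rho\le w\le1$. By (A2), $M(s):=PY(s)wXX'\succeq\Gamma^{-1}I$. Also,

$$\alpha'v(s)\alpha=\min_{a\in\mathbb R}PY(s)w(\alpha'Z-a)^2=\min_{a\in\mathbb R}\,(-a,\alpha')M(s)(-a,\alpha')'.$$

It follows that

$$\Gamma^{-1}\le S(s)\le1,\qquad \Gamma^{-1}I\preceq v(s)\preceq\kappa S(s)I,\qquad A\succeq h\Gamma^{-1}I,\qquad h\ge p.\tag{6}$$

Given $x\ge0$, write $q=d+x+1$, $u=q/n$ and $\tilde\Lambda(t)=\int_0^tdF_n/S$.

### Proof of Lemma 3.1

By Jensen's inequality, $S(s)(\alpha'\bar z(s))^2\le PY(s)w(\alpha'Z)^2\le|\alpha|^2$. Therefore

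$$\alpha'\Omega\alpha\le2P(\alpha'Z)^2+2\int(\alpha'\bar z)^2S\,d\Lambda\le2(1+h)|\alpha|^2,$$

so $\gamma(P)\le1$.

Under the model with parameters $(\beta_0,\Lambda_0)$, every bounded $f$ satisfies

$$P\int f(Z,s)\,dN(s)=\int P\big[Y(s)e^{\beta_0'Z}f(Z,s)\big]\,d\Lambda_0(s).$$

Compute $\bar z$ at $\beta_0$. The choices $f=Z-\bar z(s)$, $f=(Z-\bar z(s))^{\otimes2}$ and $f=1_{\{s\le t\}}$ give, in turn, $\nabla\ell(\beta_0)=0$, $\Omega=A$ and $H_P(t|z)=e^{\beta_0'z}\Lambda_0(t)$. ∎

### Proof of Theorem 3.2

We need three lemmas. The first is a matrix Bernstein inequality that is uniform over nested sets. Its proof combines offset symmetrization (Liang et al., 2015) with the trace supermartingale method (Ahlswede and Winter, 2002; Tropp, 2011).

**Lemma 4.1.** *Let $\xi$ be a real function of one observation. Let $W$ be a symmetric $k\times k$ matrix function of one observation, with $k\le d+1$ and $0\preceq W\preceq LI$. Put $W(s)=1_{\{\xi\ge s\}}W$, and let $0<\lambda\le1$. With probability at least $1-e^{-q}$, for all $s$ and both signs,*

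$$\pm(\mathbb P_n-P)W(s)\preceq\lambda\,PW(s)+18Lu\lambda^{-1}I.$$

*Proof.* Let $a=\lambda/3$ and $t=2a/L$, and let $\epsilon_i$ be independent random signs. Define

$$T_\pm=n\sup_s\lambda_{\max}\big\{\pm(\mathbb P_n-P)W(s)-a(\mathbb P_n+P)W(s)\big\},\qquad T=\sup_s\lambda_{\max}\Big\{\sum_i(\epsilon_i-a)W_i(s)\Big\}.$$

By Jensen's inequality, replacing $P$ by the empirical measure of an independent sample $\tilde W_i$ can only increase $Ee^{tT_\pm/4}$. Exchanging the two samples at random, index by index, turns the summands into $(\epsilon_i-a)W_i(s)+(-\epsilon_i-a)\tilde W_i(s)$. Subadditivity of $\lambda_{\max}$ and the Cauchy–Schwarz inequality then give $Ee^{tT_\pm/4}\le Ee^{tT/2}$.

Condition on the data and order them by decreasing $\xi_i$. Then $T\le\max_{0\le j\le n}\lambda_{\max}(R_j)$, where $R_j=\sum_{i\le j}(\epsilon_i-a)W_i$. Moreover,

$$E_\epsilon e^{t(\epsilon_i-a)W_i}=\cosh(tW_i)e^{-taW_i}\preceq e^{t^2W_i^2/2-taW_i}\preceq I.$$

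By the Golden–Thompson inequality $\operatorname{tr}e^{B_1+B_2}\le\operatorname{tr}(e^{B_1}e^{B_2})$, the sequence $\operatorname{tr}e^{tR_j}$ is a nonnegative supermartingale starting at $k$. The maximal inequality gives $P(T\ge y)\le ke^{-ty}$. Integrating yields $Ee^{tT/2}\le2\sqrt k$.

Consequently $\max(T_+,T_-)\le8q/t$ outside an event of probability $4\sqrt k\,e^{-2q}\le e^{-q}$. That is,

$$\pm(\mathbb P_n-P)W(s)\preceq a(\mathbb P_n+P)W(s)+12Lu\lambda^{-1}I.$$

Since $a\le1/3$, the plus sign gives $\mathbb P_nW(s)\preceq2PW(s)+18Lu\lambda^{-1}I$. Substituting this on the right proves the lemma. ∎

The second lemma controls the score without martingale structure. For $\alpha\in\mathbb R^d$ put $f_s=Y(s)w\,\alpha'(Z-\bar z(s))$, so that $Pf_s=0$. Define

$$\Psi(\alpha)=\big|(\mathbb P_n-P)\,\delta\,\alpha'(Z-\bar z(U))\big|+\int|\mathbb P_nf_s|\,d\tilde\Lambda(s),\qquad \|\alpha\|_*^2=\alpha'A\alpha+(\kappa u+\gamma)|\alpha|^2.$$

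**Lemma 4.2.** *If $\kappa\Gamma u\le1$, then with probability at least $1-e^{-q}$ we have $\Psi(\alpha)\lesssim\sqrt{u(1+h)}\,\|\alpha\|_*$ for all $\alpha$.*

*Proof.* The hypothesis gives $n\ge q\ge2$. Write $\|\cdot\|_q$ for the $L_q$ norm and $\mathbb P_J$ for the empirical measure of a set $J$ of indices. If $|J|\ge n/3$, the moment form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2) gives

$$\|(\mathbb P_J-P)f\|_q\lesssim\sqrt{uPf^2}+u\sup|f|,\qquad\text{and so}\qquad\|\mathbb P_Jf\|_q\lesssim Pf+u\sup f\quad\text{if }f\ge0.\tag{7}$$

It suffices to prove that $\|\Psi(\alpha)\|_q\lesssim\sqrt{u(1+h)}\,\|\alpha\|_*$ for each fixed $\alpha$. Indeed, $\Psi$ is a seminorm, so its supremum on the unit sphere of $\|\cdot\|_*$ is at most twice its maximum over a $1/2$-net of at most $5^d$ points. That maximum costs a factor $5^{d/q}\le5$ in $L_q$, and Markov's inequality finishes the argument.

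By (7), the first term of $\Psi(\alpha)$ has $L_q$ norm at most $C(\sqrt{u\,\alpha'\Omega\alpha}+u\sqrt\kappa|\alpha|)$. By (4), this has the required order.

The second term is at most

$$\frac{2\sqrt\kappa|\alpha|}{n}\tilde\Lambda(\tau)+\frac1n\sum_{i=1}^n\frac{\delta_i}{S(U_i)}\big|\mathbb P_{-i}f_{U_i}\big|,\tag{8}$$

where $\mathbb P_{-i}$ omits observation $i$. By (7), $\|\tilde\Lambda(\tau)\|_q\lesssim h+\Gamma u\le h+1$. So the first part of (8) has norm at most $Cu\sqrt\kappa|\alpha|(1+h)$. This has the required order because

$$u\sqrt\kappa|\alpha|\le\sqrt u\,\|\alpha\|_*,\qquad hu\sqrt\kappa|\alpha|\le h\sqrt{u/\Gamma}\,|\alpha|\le\sqrt{uh\,\alpha'A\alpha}.$$

For the second part of (8) we average over sample splits, as in the decoupling of $U$-statistics (de la Peña and Giné, 1999). Let $J$ range over the index sets of size $\lfloor n/2\rfloor$, and put $d\tilde\Lambda_J=d(\mathbb P_JN)/S$. The average of $\mathbb P_{J^c}$ over the sets $J$ containing $i$ is $\mathbb P_{-i}$. By convexity, the second part of (8) is therefore at most the average over $J$ of

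$$B_J=\int|\mathbb P_{J^c}f_s|\,d\tilde\Lambda_J(s).$$

Put $v_\alpha(s)=\alpha'v(s)\alpha$. Since $w\le1$, we have $Pf_s^2\le v_\alpha(s)$. By (6), $u\sqrt\kappa|\alpha|\le\sqrt{uv_\alpha(s)}$. Thus (7) gives $\|\mathbb P_{J^c}f_s\|_q\lesssim\sqrt{uv_\alpha(s)}$. Minkowski's inequality, applied conditionally on the observations in $J$, gives

$$\|B_J\|_q\lesssim\sqrt u\,\Big\|\mathbb P_J\frac{\delta\sqrt{v_\alpha(U)}}{S(U)}\Big\|_q.$$

The function averaged here has mean $\int\sqrt{v_\alpha}\,d\Lambda\le\sqrt{h\,\alpha'A\alpha}$. By (6), it is bounded by $\sqrt{\kappa\Gamma}|\alpha|$. Since $u\sqrt{\kappa\Gamma}\le\sqrt{\kappa u}$, a last use of (7) gives $\|B_J\|_q\lesssim\sqrt{u(1+h)}\,\|\alpha\|_*$. ∎

The third lemma passes from hazards to survival functions, with a constant that does not depend on the size of the hazards.

**Lemma 4.3.** *For any two cumulative hazards, $\|\varphi(H_0)-\varphi(H_1)\|_\infty\lesssim\operatorname{dist}(H_0,H_1)$. The same holds with $e^{-H}$ in place of $\varphi(H)$.*

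*Proof.* We may assume that $\lambda=\operatorname{dist}(H_0,H_1)\le1/2$. Fix $t$ and $z$. For $\theta\in[0,1]$ put $D=H_1-H_0$, $H_\theta=H_0+\theta D$ and $G_\theta=\varphi(H_\theta)(t)$. By monotonicity of the hazards,

$$\sup_{s\le t}|D(s)|\le\lambda\{1+\max(H_0(t),H_1(t))\}\le2\lambda\{1+H_\theta(t)\}.$$

The function $\theta\mapsto G_\theta$ is continuous. It vanishes outside the interval of those $\theta$ for which all jumps of $H_\theta$ on $[0,t]$ are below one. Inside this interval,

$$\frac{dG_\theta}{d\theta}=-G_\theta D(t)-\sum_{s\le t}\Delta D(s)\,\Delta H_\theta(s)\,\frac{G_\theta}{1-\Delta H_\theta(s)}.$$

Write $y=H_\theta(t)$. Then $G_\theta\le e^{-y}$ and $G_\theta/(1-\Delta H_\theta(s))\le e^{1-y}$. The derivative is thus bounded in absolute value by $2\lambda(1+y)(1+2ey)e^{-y}\lesssim\lambda$. Integrate over $\theta$. For $e^{-H}$, the same argument applies without the sum. ∎

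We now prove the theorem. By Lemma 4.3 and $q\le2(d+x)$, it suffices to show that $\operatorname{dist}(\hat H,H_P)\lesssim\sigma\sqrt u$. Since $\operatorname{dist}\le1$ and $\sigma^2\ge\kappa\Gamma$, we may assume that $\kappa\Gamma u\le c_0$ for a small absolute constant $c_0$.

*Step 1: the good event.* Let $S_n(s)=\mathbb P_nY(s)w$. Apply Lemma 4.1 with the five choices below, and simplify using (6), (A2), $M(s)\succeq\Gamma^{-1}I$ and $\kappa u\le c_0/\Gamma\le c_0K$. The conclusions hold for all $s,t\in[0,\tau]$.

| | $\xi$ | $W$ | $L$ | $\lambda$ | Conclusion |
|---|---|---|---|---|---|
| (a) | $U$ | $w$ | $1$ | $\sqrt{\Gamma u}$ | $\lvert S_n(s)/S(s)-1\rvert\le C\sqrt{\Gamma u}\le1/2$ |
| (b) | $-U$ | $\delta/S(U)$ | $\Gamma$ | $\sqrt{\Gamma u}$ | $\lvert\tilde\Lambda(t)-\Lambda(t)\rvert\lesssim\sqrt{\Gamma u}\,(1+\Lambda(t))$ |
| (c) | $U$ | $wXX'$ | $\kappa$ | $1/4$ | $\mathbb P_nY(s)wXX'\succeq M(s)/2$ |
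| (d) | $U$ | $XX'$ | $\kappa$ | $1/4$ | $\mathbb P_nY(\tau)XX'\succeq KI/2$ |
| (e) | $0$ | $\delta v(U)/S(U)$ | $\kappa$ | $1/2$ | $\int v\,d\tilde\Lambda\succeq A/2-C\kappa uI$ |

These five statements and the conclusion of Lemma 4.2 hold together with probability at least $1-6e^{-q}\ge1-e^{-x}$. We work on this event from now on.

Since $\hat H_{\beta^*}(t|z)=w(z)\int_0^t(S/S_n)\,d\tilde\Lambda$ and $w(z)\le1$, statements (a) and (b) give

$$|\hat H_{\beta^*}(t|z)-H_P(t|z)|\lesssim\sqrt{\Gamma u}\,\{1+H_P(t|z)\}.\tag{9}$$

Differentiating $\ell_n$ and $\ell$ gives

$$\alpha'\{\nabla\ell_n(\beta^*)-\nabla\ell(\beta^*)\}=(\mathbb P_n-P)\,\delta\,\alpha'(Z-\bar z(U))-\int\frac{\mathbb P_nf_s}{S_n(s)}\,dF_n(s).$$

By (a) and Lemma 4.2, for all $\alpha$,

$$\big|\alpha'\{\nabla\ell_n(\beta^*)-\nabla\ell(\beta^*)\}\big|\le2\Psi(\alpha)\lesssim\sqrt{u(1+h)}\,\|\alpha\|_*.\tag{10}$$

*Step 2: curvature.* Let $A_n(\beta)=-\nabla^2\ell_n(\beta)$ and $g(\beta)=\max_{z\in\mathcal Z}\hat H_\beta(\tau|z)$. We have

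$$\alpha'A_n(\beta)\alpha=\int\min_{a\in\mathbb R}\frac{\mathbb P_nY(s)e^{\beta'Z}(\alpha'Z-a)^2}{\mathbb P_nY(s)e^{\beta'Z}}\,dF_n(s).\tag{11}$$

By (a) and (c), $A_n(\beta^*)\succeq\frac13\int v\,d\tilde\Lambda$. With (e), this gives

$$A\preceq6A_n(\beta^*)+C\kappa uI.\tag{12}$$

For $\beta\in\Theta$, use $Y(s)\ge Y(\tau)$ and $e^{\beta'Z}\ge\rho^{-1}\max_ze^{\beta'z}$ in the numerator of (11). With (d), this gives

$$A_n(\beta)\succeq\frac{g(\beta)}{2\Gamma}I\qquad(\beta\in\Theta).\tag{13}$$

Changing $\beta$ to $\beta+\alpha$ multiplies each ratio $e^{\beta'z}/\mathbb P_nY(s)e^{\beta'Z}$ by at least $e^{-\operatorname{osc}(\alpha)}$. Hence, for all $\beta$ and $\alpha$,

$$A_n(\beta+\alpha)\succeq e^{-\operatorname{osc}(\alpha)}A_n(\beta),\qquad \hat H_{\beta+\alpha}\ge e^{-\operatorname{osc}(\alpha)}\hat H_\beta.\tag{14}$$

The first inequality is a familiar self-concordance property; see Bach (2010) and Huang et al. (2013).

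*Step 3: the effect of estimating $\beta$.* Put

$$\zeta=\hat\beta-\beta^*,\qquad r=\operatorname{osc}(\zeta),\qquad \chi=1-e^{-r},\qquad g=\max\{g(\beta^*),g(\hat\beta)\}.$$

We claim that

$$\chi\,\frac g{1+g}\lesssim\sigma\sqrt u.\tag{15}$$

We may assume $r>0$ and $g>0$. Let $Q^2=\zeta'A_n(\beta^*)\zeta+g|\zeta|^2/\Gamma$. Since $\int_0^1e^{-rt}dt=\chi/r$, (14) gives

$$\int_0^1A_n(\beta^*+t\zeta)\,dt\succeq\frac\chi rA_n(\beta^*),\qquad \int_0^1g(\beta^*+t\zeta)\,dt\ge\frac\chi r\,g.$$

For the second inequality, we apply (14) from the endpoint at which $g(\cdot)$ is larger.

Optimality over the convex set $\Theta$ gives $\zeta'\nabla\ell_n(\hat\beta)\ge0\ge\zeta'\nabla\ell(\beta^*)$. Using (13) and then (10), we obtain

$$\frac{\chi Q^2}{3r}\le\int_0^1\zeta'A_n(\beta^*+t\zeta)\zeta\,dt=\zeta'\{\nabla\ell_n(\beta^*)-\nabla\ell_n(\hat\beta)\}\lesssim\sqrt{u(1+h)}\,\|\zeta\|_*.\tag{16}$$

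Three further estimates complete the argument. First, (9) at $t=\tau$ and a point with $w(z)=1$ gives $1+h\le2(1+g)$, if $c_0$ is small. Second,

$$r\le2\sqrt\kappa|\zeta|\le2Q\sqrt{\kappa\Gamma/g}.$$

Third, (12) and $\kappa\Gamma u\le1$ give

$$\|\zeta\|_*^2\lesssim Q^2\Big\{1+\frac{\Gamma(\kappa u+\gamma)}g\Big\}\le Q^2\,\frac{(1+g)(1+\gamma\Gamma)}g.$$

On substituting these in (16), $Q^2$ cancels and (15) follows.

Finally, let $m\le g$ be the larger of $\hat H(t|z)$ and $\hat H_{\beta^*}(t|z)$. By (14), the two differ by at most $\chi m$. Since $m/(1+m)\le g/(1+g)$, (15) gives $\operatorname{dist}(\hat H,\hat H_{\beta^*})\lesssim\sigma\sqrt u$. Together with (9), this proves the theorem. ∎

### Proof of Theorem 3.3

Let $x=c_1\min(\varepsilon^2,np^2)/\sigma^2-d$, where $c_1$ is a small absolute constant. If $x<0$, there is nothing to prove. Otherwise,

$$\sigma\sqrt u\le\sqrt{2c_1}\,\min(\varepsilon/\sqrt n,\;p).$$

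Apply the preceding proof with $\Theta=\{\beta:\operatorname{osc}(\beta-\beta^*)\le1\}$. This replaces $\rho$ by $e\rho$ and leaves $\beta^*$ and $\gamma(P)$ unchanged. For small $c_1$, the condition $\kappa\Gamma u\le c_0$ holds for the new value of $\Gamma$, and $\sqrt n\|\hat G-G_P\|_\infty\le\varepsilon$ on the good event.

On that event, (9) and $h\ge p$ give

$$\frac g{1+g}\ge\frac h{1+h}-C\sqrt{\Gamma u}\ge\frac p4.$$

By (15), $\chi\lesssim\sqrt{c_1}$, so $r<1$ for small $c_1$. Hence $\hat\beta$ is interior to $\Theta$, and by concavity it maximizes $\ell_n$ over $\mathbb R^d$. It is the only maximizer, because $g(\hat\beta)\ge e^{-r}g>0$ and (13) makes $A_n(\hat\beta)$ positive definite. Thus $\hat G^\circ=\hat G$ on the good event, which proves (5).

If $\varepsilon<\sqrt n$, then $\min(\varepsilon^2,np^2)\ge p^2\varepsilon^2$. If $\varepsilon\ge\sqrt n$, the event in (5) is empty. This gives the second bound.

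If $F$ is continuous, then $H_P$ has no jumps and the observed failure times are almost surely distinct. By (d), the jumps of $\hat H$ are then at most $C\Gamma/n<1$ on the good event. The positive parts in $\varphi$ therefore have no effect there. ∎

### Proof of Proposition 3.4

Let $Z$ be uniform on $\{-1,0,\eta\}$, where $\eta=n^{-2}$. Let the failure time be exponential with rate $1/n$, independent of $Z$ and uncensored. The stated conditions hold, and $G_{P^{(n)}}(1|1)=e^{-1/n}$.

Let $n_-,n_0,n_+$ count the three covariate values. Each is $(1+o_P(1))n/3$. With probability tending to $1/(3e)$, there is exactly one failure in $[0,1]$ and its covariate is $0$. The score equation is then $n_-e^{-\beta}=n_+\eta e^{\beta\eta}$. Its unique solution satisfies

$$e^{\hat\beta^\circ}=(n^2n_-/n_+)^{1/(1+\eta)}=(1+o_P(1))n^2.$$

The fitted hazard at $z=1$ has the single jump

$$\frac{e^{\hat\beta^\circ}}{n_-e^{-\hat\beta^\circ}+n_0+n_+e^{\hat\beta^\circ\eta}}=(1+o_P(1))\frac{3n}2.$$

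So $\hat G^\circ(1|1)=0$ on an event whose probability tends to $1/(3e)$. ∎

### Proof of Theorem 3.5

Put $k=d-1$, $b=\log(\rho/2)>1$ and $\tau=1$, and take

$$\mathcal Z=[-b,0]\times\{y\in\mathbb R^k:|y|\le\sqrt\kappa/2\},\qquad\Theta=\{\beta:\operatorname{osc}(\beta)\le\log\rho\}.$$

The vector $(1,0)\in\mathbb R\times\mathbb R^k$ is interior to $\Theta$. Below, $\xi$ is uniform on $\{-1,1\}^k$.

*Step 1: reduction to testing.* Suppose that $P_\theta$, for $\theta$ near $0\in\mathbb R^k$, has Kullback–Leibler divergence $\mathrm{KL}(P_\theta,P_0)\le\iota|\theta|^2$. Suppose also that $G_{P_\theta}(1|(0,y))$ is smooth in $(\theta,y)$, with $\theta$-gradient $-\mu y$ at $\theta=0$, where $\mu>0$. Choosing $y$ of length $\sqrt\kappa/2$ and parallel to $\theta-\tilde\theta$ gives

$$\|G_{P_\theta}-G_{P_{\tilde\theta}}\|_\infty\ge\tfrac14\mu\sqrt\kappa\,|\theta-\tilde\theta|$$

on a small ball about the origin. For large $n$, all the points used next lie in this ball.

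We use two standard facts (Tsybakov, 2009, Chapter 2). First, a test between two laws with divergence at most $D$ has maximal error probability at least $e^{-D}/4$. Apply this to $0$ and a point with $|\theta|^2=x/(4n\iota)$. The error probability is at least $e^{-x/4}/4\ge e^{-x}$.

Second, by Fano's inequality, a test among $m$ laws, each with divergence at most $D$ from a fixed law, has maximal error probability at least $1-(D+\log2)/\log m$. The ball of radius $r_0=\sqrt{k/(4n\iota)}$ contains $2^k$ points that are $r_0/2$-separated. For these points and $k\ge8$, the error probability is at least $1/2$.

The two facts give the asserted lower bound with $\mu\sqrt{\kappa/\iota}$ in place of $\sigma$. When $k<8$, the first one suffices, since $d+x\le5x$. It remains to find a family with $\mu^2/\iota\gtrsim\Gamma$ and, for $\gamma>0$, a family with $\mu^2/\iota\gtrsim\gamma\Gamma^2$. We take $\mathcal P$ to be their union.

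*Step 2: a correctly specified family.* Let $Z$ equal $(0,0)$ or $(-b,\xi)$, each with probability $1/2$. Then $\Sigma=\operatorname{diag}(b^2/4,I/2)$, and the left side in (A1) is at most $2+\kappa/2\le\kappa$.

Given $Z=(z_1,y)$, let the hazard be the constant $e^{z_1+\theta'y}$. For small $\theta$ this is at most one on the support of $Z$. Censor independently, at time $1$ with probability $3K$ and at time $0$ otherwise. Then $P_\theta(Y(1)=1|Z)\ge3K/e\ge K$.

Since $te^t-e^t+1\le t^2$ for $|t|\le1$, and the expected exposure time is at most $3K$,

$$\mathrm{KL}(P_\theta,P_0)\le\tfrac12\cdot3Ke^{-b}E(\theta'\xi)^2=3|\theta|^2/\Gamma.$$

Also $G_{P_\theta}(1|(0,y))=\exp(-e^{\theta'y})$. So we may take $\mu=1/e$ and $\iota=3/\Gamma$.

*Step 3: a misspecified family.* Let $\gamma>0$, and set

$$\pi=\min\Big\{K,\frac1{20b},\frac\gamma8\Big\},\qquad a^2=\frac\gamma\pi,\qquad m=\frac{\pi(1-K)}2.$$

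The condition on $\kappa$ ensures that $a^2k\le\kappa/4$. Define $P_\theta$ by the following table, where $f$ is chosen below.

| $Z$ | Mass | Outcome |
|---|---|---|
| $(0,0)$ | $1/4$ | $U=1$; mass $1/8-f$ fails and the rest is censored |
| $(-1,0)$ | $1/4$ | $U=1$; mass $f$ fails and the rest is censored |
| $(-b,\xi)$ | $1/2-\pi$ | censored at $1$ with probability $K$, and otherwise at $0$ |
| $(-b,a\xi)$ | $\pi$ | censored at $1$ with probability $K$; fails at $1/2$ with probability $(1-K)(1+\theta'\xi)/2$; otherwise censored at $0$ |

Clearly $P_\theta(Y(1)=1|Z)\ge K$. Bounding the divergence by the chi-square divergence gives $\mathrm{KL}(P_\theta,P_0)\le\pi|\theta|^2$.

The law of $Z$ does not depend on $\theta$. Its covariance is block diagonal, with $\Sigma_{11}\ge(b-1/2)^2/4\ge b^2/16$ and lower block $(1/2-\pi+\gamma)I$. The latter lies between $I/2$ and $3I/2$. The left side in (A1) is therefore at most $17+\kappa/2\le\kappa$.

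We now work at $\theta=0$ and $\beta=(1,0)$. Here $S\ge1/4$, and only the first coordinate $\bar z_1$ of $\bar z$ is nonzero. Put

$$t=-\bar z_1(1)=\frac{e^{-1}+2Kbe^{-b}}{1+e^{-1}+2Ke^{-b}}\in\Big[\frac15,\frac12\Big],\qquad f=\frac t8-m\{b+\bar z_1(1/2)\}.$$

The function $\bar z$ does not depend on $f$. Since $mb\le1/40$, we have $0\le f\le t/8$. This choice of $f$ makes the score vanish, so $\beta^*=(1,0)$ under $P_0$. The two jumps of $\Lambda$ satisfy

$$j_1=\frac m{S(1/2)}\le2\pi\le\frac1{10},\qquad j_2=\frac1{8S(1)}\in\Big[\frac18,\frac12\Big].$$

Next we check (4). By symmetry, $A$ and $\Omega$ are block diagonal, with lower blocks that are multiples of $I$. The failures at time $1$ contribute

$$(1/8-f)t^2+f(1-t)^2\le t(1-t)/8$$

to $\Omega_{11}$. They contribute at least $t(1-t)/8$ to $A_{11}$, because $z_1^2\ge|z_1|$ on the support of $Z$. The failures at time $1/2$ contribute at most $mb^2\le\gamma\Sigma_{11}$ to $\Omega_{11}$. The lower block of $\Omega$ is $ma^2I\preceq\gamma I/2$. Thus $\Omega\preceq A+\gamma\Sigma$, and (4) holds strictly at $\theta=0$.

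It remains to compute $\mu$. The lower block of $A$ is $\lambda I$, where

$$0<\lambda\le e^{-b}\big(\tfrac32j_1+\tfrac32Kj_2\big)\le4Ke^{-b}=8/\Gamma.$$

Under $P_\theta$, the population score at $\beta=(1,0)$ equals $(0,\;ma(1-j_1e^{-b})\theta)$. By the implicit function theorem, the zero $\beta^*(\theta)$ of the score is smooth near $0$, and

$$\beta^*(\theta)=(1,\mu_1\theta)+O(|\theta|^2),\qquad\mu_1=ma(1-j_1e^{-b})/\lambda\gtrsim\pi a\Gamma.$$

By continuity, for small $\theta$ the vector $\beta^*(\theta)$ is interior to $\Theta$ and $\gamma(P_\theta)\le\gamma$.

The reflection $y\mapsto-y$ exchanges $P_\theta$ and $P_{-\theta}$. The two jumps of $H_{P_\theta}(\cdot|(0,0))$ are therefore even in $\theta$. Uniformly in $y$,

$$G_{P_\theta}(1|(0,y))=(1-j_1e^{\mu_1\theta'y})(1-j_2e^{\mu_1\theta'y})+O(|\theta|^2).$$

Hence $\mu=\mu_1\{j_1(1-j_2)+j_2(1-j_1)\}\ge\mu_1/10$. With $\iota=\pi$, we obtain $\mu^2/\iota\gtrsim\pi a^2\Gamma^2=\gamma\Gamma^2$. ∎

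## References

Ahlswede R, Winter A. Strong converse for identification via quantum channels. IEEE Trans Inform Theory. 2002;48:569–579.

Andersen PK, Gill RD. Cox's regression model for counting processes: a large sample study. Ann Statist. 1982;10:1100–1120.

Bach F. Self-concordant analysis for logistic regression. Electron J Stat. 2010;4:384–414.

Bitouzé D, Laurent B, Massart P. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. Ann Inst H Poincaré Probab Statist. 1999;35:735–763.

Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford University Press; 2013.

de la Peña VH, Giné E. Decoupling: From Dependence to Independence. Springer; 1999.

Durot C, Musta E. Results on standard estimators in the Cox model. 2019. arXiv:1908.07456.

Dvoretzky A, Kiefer J, Wolfowitz J. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. Ann Math Statist. 1956;27:642–669.

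Goldberg Y, Kosorok MR. An exponential bound for Cox regression. Statist Probab Lett. 2012;82:1267–1272.

Huang J, Sun T, Ying Z, Yu Y, Zhang CH. Oracle inequalities for the lasso in the Cox model. Ann Statist. 2013;41:1142–1165.

Hung EKH, Yu Y. Optimal Cox regression under federated differential privacy: coefficients and cumulative hazards. 2025. arXiv:2508.19640.

Kong S, Nan B. Non-asymptotic oracle inequalities for the high-dimensional Cox regression via lasso. Statist Sinica. 2014;24:25–42.

Kuchibhotla AK. Deterministic inequalities for smooth M-estimators. 2018. arXiv:1809.05172.

Liang T, Rakhlin A, Sridharan K. Learning with square loss: localization through offset Rademacher complexity. Proceedings of the 28th Conference on Learning Theory; 2015.

Lin DY, Wei LJ. The robust inference for the Cox proportional hazards model. J Amer Statist Assoc. 1989;84:1074–1078.

Massart P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann Probab. 1990;18:1269–1283.

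Struthers CA, Kalbfleisch JD. Misspecified proportional hazard models. Biometrika. 1986;73:363–369.

Tropp JA. Freedman's inequality for matrix martingales. Electron Commun Probab. 2011;16:262–270.

Tsybakov AB. Introduction to Nonparametric Estimation. Springer; 2009.

White H. Maximum likelihood estimation of misspecified models. Econometrica. 1982;50:1–25.
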